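# The Optimal Average Sensitivity of Low-Rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong and Yoshida (2023) convert offline approximation algorithms into random-order online algorithms whose approximate regret is controlled by average sensitivity, measured in total variation. For rank-$k$ approximation of $n$ points, they state a $(1+\epsilon)$-approximation with average sensitivity $O(\epsilon^{-2}k\log(kn/\epsilon)/n)$. We show that, in every dimension $d\ge 8k$, the best possible value is
$$\Theta\left(\min\left\{1,\ \frac{k}{\epsilon^2 n},\ \frac{k^{3/2}}{\epsilon n}\right\}\right).$$
For $\epsilon\ge k^{-1/2}$, only the logarithm can be removed from their bound. For smaller $\epsilon$ a polynomial improvement exists, and the optimal dependence on the rank is superlinear. The lower bound uses mutually unbiased bases, and the matching algorithms work in every dimension. As a consequence, we determine the best regret guarantee that the transformation can give for this problem, and find it polynomially worse than what is achievable in adversarial order.

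## 1 Introduction

The average sensitivity of a randomized algorithm is the total variation distance by which its output moves when a random input point is deleted. Dong and Yoshida (2023) showed that a $(1+\epsilon)$-approximation with average sensitivity $\beta$ yields $\epsilon$-approximate regret $O(1+\sum_{t\le n}\beta(t))$ in the random-order model. The reach of this transformation therefore depends on an offline question: how small can $\beta$ be?

We answer this question for low-rank matrix approximation. Dong and Yoshida sample about $k/\epsilon^2$ columns, and their bound on $n\beta(n)$ is the sample size. Online PCA admits $\epsilon$-approximate regret $O(k/\epsilon)$ (Warmuth and Kuzmin, 2008), so one might expect the right value to be $k/\epsilon$. The answer is instead
$$\Phi(k,\epsilon):=\min\{k/\epsilon^2,\ k^{3/2}/\epsilon\}.$$

For the lower bound (Theorem 4.1), we take $r$ mutually unbiased bases in dimension $\Theta(k)$ and repeat each vector $q$ or $q+1$ times, according to a random bit. If $q\sqrt r$ is at most a small multiple of $1/\epsilon$, a good subspace must reveal a constant fraction of these bits. Then $\Omega(krq)$ points each have a constant effect on the output. The two branches of $\Phi$ come from the two constraints $q\ge1$ and $r=O(k)$.

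We match each branch with its own algorithm. The first (Theorem 5.1) builds a coreset by a randomized barrier method. Its choices are adaptive, but a supermartingale bounds the effect of a deletion on the whole run. The second (Theorem 6.1) draws $O(k)$ Gaussian features from a data-dependent covariance and uses them to reduce the dimension to $O(k)$. Neither algorithm loses a logarithmic factor, and both always return a $(1+\epsilon)$-approximate solution.

## 2 Related Works

**Average sensitivity.** The notion is due to Varma and Yoshida (2021). The total variation version was used for clustering by Yoshida and Ito (2022), and for online learning by Dong and Yoshida (2023). Sakaue and Yoshida (2026) extend the transformation to small-loss regret, taking the trade-off between accuracy and sensitivity as given. Fleming and Yoshida (2024) prove sensitivity lower bounds for combinatorial problems. For low-rank approximation, we know of no earlier lower bound in total variation, and of no dimension-free improvement on the polynomial factors of Dong and Yoshida. Woodruff and Zhou (2026) study a different measure, the squared Frobenius distance between successive projectors in a stream.

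**Private PCA.** Our lower bound follows the fingerprinting idea that an accurate output must correlate with many inputs (Bun et al., 2014). Dwork et al. (2014) applied this idea to private PCA, and the exponent $3/2$ appears in private covariance estimation (Kamath et al., 2022). Those bounds do not carry over: they grow with $d$, while an algorithm with low average sensitivity may publish some points outright. The stability of Gaussian samples under a change of covariance was used for privacy by Blocki et al. (2012).

**Matrix sketching.** Algorithm 1 modifies the online barrier sampler of Cohen et al. (2016), which builds on Batson et al. (2012) and Lee and Sun (2015). Our additions are its weight distribution and its analysis under deletion. We also use ridge regularization as in Cohen et al. (2017), sketched regression as in Sarlós (2006), and the Gaussian range-finder argument of Halko et al. (2011).

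## 3 Preliminaries

Throughout, $1\le k<d$ and $\epsilon\in(0,1)$, and hidden constants are absolute. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\|A\|_*$ for the nuclear norm, $A^\dagger$ for the pseudoinverse, and $P_F$ for the orthogonal projector onto a subspace $F$.

### 3.1 Offline low-rank approximation

For $X=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^d$, let $\Sigma=\sum_i x_ix_i^\top$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_a=0$ for $a>d$. A solution is a rank-$k$ orthogonal projector $P$, and
$$\ell(P,x)=\|x-Px\|^2,\qquad \ell(P,X)=\sum_i\ell(P,x_i),\qquad \mathrm{OPT}=\min_P\ell(P,X)=\sum_{a>k}\lambda_a .$$
This is the usual squared Frobenius objective. An algorithm is *$(1+\epsilon)$-approximate* if its expected loss is at most $(1+\epsilon)\mathrm{OPT}$ on every input.

### 3.2 Average sensitivity

Let $X^{(i)}$ be $X$ without its $i$-th point.

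**Definition 3.1.** The *influence* of an algorithm $\mathcal A$ on $X$ is
$$\mathrm{Inf}(\mathcal A,X)=\sum_{i=1}^n\mathrm{TV}\big(\mathcal A(X),\mathcal A(X^{(i)})\big).$$
The algorithm has *average sensitivity* at most $\beta$ if $\mathrm{Inf}(\mathcal A,X)\le n\beta(n)$ for every input of size $n$.

The next four lemmas are proved in Appendix A. The first collects standard facts; see Varma and Yoshida (2021) for composition and Kumabe and Yoshida (2022) for randomized parameters.

**Lemma 3.2.**

(a) If $\mathcal A$ draws $Y\sim\mathcal A_1(X)$ and returns a function of $Y$ and $\mathcal A_2(X;Y)$, then $\mathrm{Inf}(\mathcal A,X)\le \mathrm{Inf}(\mathcal A_1,X)+\mathbb E_Y\mathrm{Inf}(\mathcal A_2(\cdot\,;Y),X)$. The inequality holds separately for each deleted index.

(b) Let $U$ be uniform on $[0,1]$ and $\theta\in(0,1]$. If $a,a'>0$ and $(1-\delta)a\le a'\le a$, then $\mathrm{TV}(ae^{-\theta U},a'e^{-\theta U})\le2\delta/\theta$.

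(c) For a smooth path $M(t)\succ0$,
$$\mathrm{TV}\big(N(0,M(0))^{\otimes s},N(0,M(1))^{\otimes s}\big)\le\frac{\sqrt s}{2}\int_0^1\|M^{-1/2}\dot MM^{-1/2}\|_F\,dt .$$

Part (a) below is a known type of total-sensitivity bound (Varadarajan and Xiao, 2012). A norm is *symmetric* if it is invariant under permutations and sign changes of coordinates.

**Lemma 3.3.**

(a) There are $\sigma_i\ge0$ with $\sum_i\sigma_i\le2k+2$ and $\ell(P,x_i)\le\sigma_i\ell(P,X)$ for all $P$.

(b) If $f(X)$ is a symmetric norm of $(\lambda_{p+1},\dots,\lambda_d)$, then $\sum_i\big(f(X)-f(X^{(i)})\big)\le(2p+2)f(X)$.

When $\mathrm{OPT}=0$, our algorithms return a zero-loss solution that depends only on the span of $X$. This has influence at most $k$. When $\mathrm{OPT}>0$, Lemma 3.3 shows that at most $2k+2$ deletions make the optimum zero. These add $O(k)$ to the influence, so we ignore zero optima in the upper bounds.

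**Lemma 3.4.** Suppose $-\delta(\Sigma+\nu I)\preceq\hat\Sigma-\Sigma\preceq\delta(\Sigma+\nu I)$, where $\delta\le1/2$ and $0\le\nu\le\mathrm{OPT}/k$. Then a projector onto $k$ top eigenvectors of $\hat\Sigma$ has loss at most $(1+8\delta)\mathrm{OPT}$.

**Lemma 3.5.** Suppose that on every input, $\mathcal A$ has loss at most $(1+\epsilon)\mathrm{OPT}$ with probability at least $1/2$. Then there is an algorithm that calls $\mathcal A$ at most twice in expectation, always has loss at most $e^{2\epsilon}\mathrm{OPT}$, and has influence at most $4\,\mathrm{Inf}(\mathcal A,X)+O(k/\epsilon)$.

## 4 Lower Bound via Mutually Unbiased Bases

This section proves the following bound, which places no restriction on running time.

**Theorem 4.1.** Let $d\ge8k$. If a $(1+\epsilon)$-approximate algorithm has average sensitivity at most $\beta$, then for every $n\ge1$,
$$\beta(n)=\Omega\big(\min\{1,\Phi(k,\epsilon)/n\}\big).$$
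This holds even if all points have norm at most one.

We may assume that $d$ is the power of four with $2k\le d<8k$. To see this, place the input in a subspace of that dimension, project the output subspace into it, and extend the result to dimension $k$. This increases neither loss nor influence. By permuting the input at random, we may also assume that the output law depends only on the multiset of points.

When $d$ is a power of four, $\mathbb R^d$ has $d/2+1$ orthonormal bases such that $\langle u,v\rangle^2=1/d$ whenever $u$ and $v$ belong to different bases (Cameron and Seidel, 1973; see Boykin et al., 2005). Take $r\le k$ of them, with vectors $u_1,\dots,u_{rd}$. For independent uniform signs $\xi_i$, put
$$D_i=u_iu_i^\top-I/d,\qquad W=\sum_i\xi_iD_i .$$
The following lemma is proved in Appendix B.

**Lemma 4.2.** Every solution $P$ satisfies $\sum_i\langle P,D_i\rangle^2\le k$. Moreover, $\mathbb E_\xi\max_P\langle P,W\rangle\ge k\sqrt r/4$.

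*Proof of Theorem 4.1.* Suppose first that positive integers $r,q$ satisfy
$$r\le k,\qquad q\sqrt r\le\frac1{256\epsilon},\qquad 32krq\le n. \tag{1}$$
Let $X_\xi$ contain $n_i=q+(1+\xi_i)/2$ copies of each $u_i$, padded to size $n$ with zero vectors. There are at most $2qrd\le16krq$ nonzero points, and hence at least $2qrd$ zeros. Since $\sum_iD_i=0$,
$$\ell(P,X_\xi)=\Big(1-\frac kd\Big)\sum_in_i-\frac12\langle P,W\rangle .$$
Let $P$ be the output on $X_\xi$. The approximation guarantee, Lemma 4.2 and (1) give
$$\mathbb E\langle P,W\rangle\ge\frac{k\sqrt r}4-32\epsilon krq\ge\frac{k\sqrt r}8. \tag{2}$$

Set $m_i=\mathbb E[\xi_i\mid P]\in[-1,1]$. By Cauchy–Schwarz and Lemma 4.2,
$$\mathbb E\langle P,W\rangle=\mathbb E\sum_im_i\langle P,D_i\rangle\le\Big(k\sum_i\mathbb E|m_i|\Big)^{1/2}.$$
Therefore
$$\sum_i\mathbb E|m_i|\ge kr/64. \tag{3}$$

The quantity $\mathbb E|m_i|$ equals the total variation distance between the laws of $P$ given $\xi_i=1$ and given $\xi_i=-1$. Let $t_i(\xi)$ be the distance by which the output moves when one copy of $u_i$ is deleted from $X_\xi$. Define $t_0(\xi)$ likewise for a zero vector. Counting copies gives
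$$q\sum_{i\ge1} t_i(\xi)\le n\beta(n),\qquad 2qrd\,t_0(\xi)\le n\beta(n).$$
With the other signs fixed, deleting $u_i$ when $\xi_i=1$ gives the same multiset as deleting a zero when $\xi_i=-1$. By convexity and the triangle inequality,
$$\sum_i\mathbb E|m_i|\le\sum_i\Big(\mathbb E[t_i\mid\xi_i=1]+\mathbb E[t_0\mid\xi_i=-1]\Big)\le\frac{2n\beta(n)}q+\frac{n\beta(n)}{2q}.$$
Together with (3), this shows $n\beta(n)\ge krq/160$.

It remains to choose $r$ and $q$. Put $a=1/(256\epsilon)$ and $b=n/(32k)$. If $a,b\ge1$, take
$$r=\lfloor\min\{k,a^2,b\}\rfloor,\qquad q=\lfloor\min\{a/\sqrt r,\ b/r\}\rfloor .$$
Both are positive and satisfy (1). Since $a\sqrt b\ge\min\{a^2,b\}$, we get $rq=\Omega(\min\{a\sqrt k,a^2,b\})$, which is the claim.

If $a<1$ or $b<1$, it suffices to prove $n\beta(n)\ge\min\{k,n\}$. Take $\min\{k,n\}$ independent uniform unit vectors, padded with zeros. The optimum is zero, so the output subspace contains each of them almost surely. When one is deleted, the output is independent of it and contains it with probability zero. Each of these deletions thus contributes one to the influence. ∎

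**Remark 4.1.** Dong and Yoshida state their offline guarantee in Frobenius norm, but write the online loss as the unsquared distance $\|x-Px\|$. Theorem 4.1 also holds for that loss when $\epsilon$ is below an absolute constant, $k\ge1/\epsilon$ and $n\ge\Phi(k,\epsilon)$; see Appendix B. Our upper bounds concern the squared loss only.

## 5 Approximation Algorithm via a Stable Coreset

We now match the first branch of $\Phi$.

**Theorem 5.1.** There is an algorithm that always has loss at most $(1+\epsilon)\mathrm{OPT}$ and has average sensitivity $O(k/(\epsilon^2n))$.

We need sampling weights whose law varies smoothly with the sampling rate $\rho>0$. Write $\log_2(1/\rho)=l+\theta$ with $l\in\mathbb Z$ and $\theta\in[0,1)$. Choose a level $J=l$ with probability $\cos^2(\pi\theta/2)$, and $J=l+1$ otherwise. Put $p=\min\{1,2^{-J}\}$. Let $w=1/p$ with probability $p$, and $w=0$ otherwise. We denote the law of $w$ by $\mathcal W(\rho)$, and let $\mathcal W(0)$ be the point mass at zero.

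> **Algorithm 1: Coreset construction by barrier sampling**
>
> **Input:** points $X$, a matrix $G$, $\nu\ge0$, $\delta\in(0,1/4]$.
>
> 1. Put $y_t=G^\top x_t$ and $S=\sum_ty_ty_t^\top$. If $\nu=0$, work in the range of $S$.
> 2. Set $B^+=B^-=\delta(S+\nu I)$.
> 3. For $t=1,\dots,n$:
>    - set $a^\pm=y_t^\top(B^\pm)^{-1}y_t$ and $\rho_t=48(a^++a^-)/\delta$;
>    - draw $w_t\sim\mathcal W(\rho_t)$;
>    - update $B^\pm\leftarrow B^\pm+\big(\delta\pm(1-w_t)\big)y_ty_t^\top$.
> 4. Return the pairs $(x_t,w_t)$ with $w_t\ne0$.

The following lemma is proved in Appendix C.

**Lemma 5.2.** Let $\tau_t=y_t^\top(S+\nu I)^\dagger y_t$ and $\hat S=\sum_tw_ty_ty_t^\top$.

(i) Every run satisfies $-2\delta(S+\nu I)\preceq\hat S-S\preceq2\delta(S+\nu I)$.

(ii) If $\tau_t>0$, then given the earlier weights, $w_t$ has mean one and variance at most $\delta^2/(12\tau_t)$.

(iii) For fixed $G,\nu,\delta$, the influence of Algorithm 1 is $O(\delta^{-2}\sum_t\tau_t)$.

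*Proof of Theorem 5.1.* Draw $\nu=e^{-U}\mathrm{OPT}/k$ with $U$ uniform on $[0,1]$. By Lemmas 3.2(b) and 3.3(b), this has influence $O(k)$. Run Algorithm 1 with $G=I$ and $\delta=\epsilon/16$, and return a projector onto $k$ top eigenvectors of $\hat S$. Lemmas 5.2(i) and 3.4 give the approximation ratio. Finally,
$$\sum_t\tau_t=\sum_a\frac{\lambda_a}{\lambda_a+\nu}\le k+\frac{\mathrm{OPT}}\nu\le4k,$$
so Lemmas 5.2(iii) and 3.2(a) bound the influence by $O(k/\epsilon^2)$. ∎

## 6 Approximation Algorithm via Gaussian Features

The second branch of $\Phi$ is attained as follows.

**Theorem 6.1.** There is an algorithm that always has loss at most $(1+\epsilon)\mathrm{OPT}$ and has average sensitivity $O(k^{3/2}/(\epsilon n))$.

In dimension $O(k)$, it suffices to draw $O(k/\epsilon^2)$ samples from $N(0,\Sigma)$. The main task is to reach dimension $O(k)$ within the same influence.

### 6.1 Setup

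For parameters $\alpha,\eta>0$, let $M$ be the unique symmetric matrix with $0\prec M\prec I$ and
$$\Sigma=\alpha(I-M)^{-1}-\eta M^{-1}. \tag{4}$$
It is a smooth function of $\Sigma$ with the same eigenvectors, because $m\mapsto\alpha/(1-m)-\eta/m$ is an analytic bijection from $(0,1)$ to $\mathbb R$ with positive derivative. Informally, $M$ suppresses the directions with eigenvalue below $\alpha$.

For $\lambda\ge0$, let $c_\alpha(\lambda)$ be the solution $c\ge0$ of
$$\lambda=c+\frac{\alpha c}{c+\eta}. \tag{5}$$
The right side is increasing and concave in $c$. Hence $c_\alpha(\lambda)$ is increasing and convex in $\lambda$, and it is nonincreasing in $\alpha$.

Write $c_a=c_\alpha(\lambda_a)$. Substitution in (4) shows that the eigenvalues of $M$ are $m_a=(c_a+\eta)/(c_a+\eta+\alpha)$. From (5),
$$\lambda_am_a=c_a,\qquad \lambda_a-c_a\le\alpha,\qquad(\alpha-\lambda_a)c_a\le\eta\lambda_a. \tag{6}$$

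### 6.2 Method and results

> **Algorithm 2: Low-rank approximation from Gaussian features**
>
> **Input:** points $X$, $\epsilon\in(0,1/16]$. Below, $U,U'$ are independent and uniform on $[0,1]$.
>
> 1. Set $\gamma=e^{-U}\epsilon\,\mathrm{OPT}/k$ and $\eta=\epsilon\gamma$.
> 2. Let $\alpha^*$ be the least $\alpha\ge2\gamma$ with $c_\alpha(\lambda_{2k+1})\le\gamma$ and $\sum_{b>2k}c_\alpha(\lambda_b)\le4k\gamma$. Set $\alpha=e^{-\epsilon U'/4}\alpha^*$.
> 3. Draw $G\in\mathbb R^{d\times12k}$ with independent $N(0,M)$ columns, where $M$ solves (4).
> 4. Run Algorithm 1 with $G$, $\nu=0$ and $\delta=\sqrt\epsilon$. Put $\hat R=\hat S^\dagger\sum_tw_ty_tx_t^\top$. Let $F$ be the row space of $\hat R$, enlarged by a fixed rule if its dimension is below $k$.
> 5. Draw $s=\lceil Ck/\epsilon^2\rceil$ samples from $N(0,P_F\Sigma P_F)$, where $C$ is a large constant. Return a projector onto $k$ top eigenvectors, within $F$, of their empirical second-moment matrix.

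Three lemmas, proved in Appendix D, describe the first three lines.

**Lemma 6.2.** Lines 1–2 have influence $O(k/\epsilon)$, and their output satisfies:

(a) $\gamma\le\alpha\le2\,\mathrm{OPT}/k$;

(b) $\sum_a\min\{1,c_a/\gamma\}\le10k$;

(c) $\alpha\le2\gamma$, or $c_{2k+1}\ge\gamma$, or $\sum_{b>2k}c_b\ge4k\gamma$.

**Lemma 6.3.** Given $\gamma$ and $\alpha$, line 3 has influence $O(k^{3/2}/\epsilon)$.

**Lemma 6.4.** Let $A$ be the matrix with rows $x_i^\top$. There is a projector $\Pi$ of rank at most $k$, depending on $G$, whose range lies in the column space of $AG$ and which satisfies $\mathbb E_G\|A-\Pi A\|_F^2\le(1+12\epsilon)\mathrm{OPT}$.

*Proof of Theorem 6.1.* We first bound the influence of Algorithm 2. Line 4 has influence $O(k/\epsilon)$ by Lemma 5.2(iii), since $\sum_t\tau_t\le12k$.

For line 5, let $z_i=P_Fx_i$ and $\pi_i=z_i^\top(P_F\Sigma P_F)^\dagger z_i$, so that $\sum_i\pi_i\le12k$. If $\pi_i\le1/2$, apply Lemma 3.2(c) to the path $P_F\Sigma P_F-tz_iz_i^\top$, restricted to its range. The integrand is $\pi_i/(1-t\pi_i)\le2\pi_i$, so the distance is at most $\sqrt s\,\pi_i$. The same bound is trivial if $\pi_i>1/2$. Line 5 thus has influence at most $12k\sqrt s$. By Lemmas 6.2, 6.3 and 3.2(a), the total is $O(k^{3/2}/\epsilon)$.

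We turn to accuracy. Since $\|A-\Pi A\|_F^2\ge\mathrm{OPT}$, Lemma 6.4 and Markov's inequality give $\|A-\Pi A\|_F^2\le(1+120\epsilon)\mathrm{OPT}$ with probability at least $0.9$.

Put $Y=AG$, $R=Y^\dagger A$ and $r_t=x_t-R^\top y_t$. Then $\sum_ty_tr_t^\top=0$. By Lemma 5.2(i), $\hat S\succeq S/2$ and the two matrices have the same range. Hence
$$\hat R-R=\hat S^\dagger\sum_t(w_t-1)y_tr_t^\top .$$
The summands are martingale differences, so Lemma 5.2(ii) gives
$$\mathbb E\big[\|Y(\hat R-R)\|_F^2\mid G\big]\le4\sum_t\mathbb E[(w_t-1)^2\mid G]\,\tau_t\|r_t\|^2\le\frac\epsilon3\|A-YR\|_F^2\le\frac\epsilon3\|A-\Pi A\|_F^2 .$$
Since $\Pi A=\Pi YR$, with probability at least $0.9$,
$$\|A-\Pi Y\hat R\|_F^2=\|A-\Pi A\|_F^2+\|\Pi Y(R-\hat R)\|_F^2\le(1+4\epsilon)\|A-\Pi A\|_F^2 .$$
The matrix $\Pi Y\hat R$ has rank at most $k$ and rows in $F$. So some solution with range in $F$ has at most this loss.

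With probability at least $0.9$, the empirical matrix in line 5 lies between $(1-\epsilon)P_F\Sigma P_F$ and $(1+\epsilon)P_F\Sigma P_F$ (Vershynin, 2018, Theorem 4.6.1). A solution $P$ with range in $F$ has loss $\sum_i\|x_i-z_i\|^2+\sum_i\ell(P,z_i)$. Lemma 3.4, applied to the points $z_i$ with $\nu=0$, shows that the output is within a factor $1+8\epsilon$ of the best such solution.

Algorithm 2 therefore has loss $(1+O(\epsilon))\mathrm{OPT}$ with probability at least $0.7$. Rescaling $\epsilon$ and applying Lemma 3.5 completes the proof. ∎

**Remark 6.1.** Theorems 4.1, 5.1 and 6.1, with the trivial bound $\beta\le1$, give the formula in the abstract. Both algorithms run in expected polynomial time in a real-number model with eigendecomposition, scalar root finding and exact sampling.

## 7 Online Low-Rank Matrix Approximation

In the online problem, points of norm at most one arrive in random order, and the learner chooses $P_t$ before seeing $x_t$. Its $\epsilon$-approximate regret is $\mathbb E\sum_t\ell(P_t,x_t)-(1+\epsilon)\mathrm{OPT}$. Theorem 4.1 of Dong and Yoshida (2023) bounds this by $O(1+\sum_{t\le n}\beta(t))$ for a learner that runs a $(1+\epsilon)$-approximate algorithm of average sensitivity $\beta$ on each prefix.

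**Corollary 7.1.** Let $d\ge8k$ and $\Phi=\Phi(k,\epsilon)$. Over all $(1+\epsilon)$-approximate algorithms, the infimum of $\sum_{t\le n}\beta(t)$ is $\Theta\big(\Phi\log(1+n/\Phi)\big)$.

*Proof.* Sum the matching bounds $\Theta(\min\{1,\Phi/t\})$ over $t\le n$. ∎

**Remark 7.1.** The upper bound improves on the guarantee $O(\epsilon^{-2}k\log n\log(kn/\epsilon))$ stated by Dong and Yoshida, and no other offline algorithm can improve it further within their theorem.

Direct online methods do better. With learning rate $\epsilon$, the algorithm of Warmuth and Kuzmin (2008) has expected loss at most
$$\frac{\epsilon\,\mathrm{OPT}+(d-k)\ln\frac d{d-k}}{1-e^{-\epsilon}}$$
in any order; see also Nie et al. (2016). This is $\epsilon$-approximate regret $O(k/\epsilon)$. For $n\ge\Phi$, an analysis through average sensitivity must therefore lose a factor $\Omega(\min\{1/\epsilon,\sqrt k\})$. This is a statement about the guarantee of the transformation, not about the actual regret of a transformed algorithm.

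## 8 Conclusion

We determined the optimal average sensitivity of $(1+\epsilon)$-approximate rank-$k$ approximation, up to constant factors, for all $n$, $k$, $\epsilon$ and $d\ge8k$. The rate changes at $\epsilon=k^{-1/2}$, and it fixes the best guarantee that the batch-to-online transformation can give for this problem. The optimal rate for $d$ close to $k$, and the corresponding question for $(k,z)$-clustering, are not settled here.

## A Proofs for Section 3

*Proof of Lemma 3.2.* For (a), apply the triangle inequality through the hybrid that draws $Y\sim\mathcal A_1(X)$ and then runs $\mathcal A_2(X^{(i)};Y)$.

For (b), the logarithms are uniform on intervals of length $\theta$, shifted by $\ln(a/a')$. The shift is at most $2\delta$ when $\delta\le1/2$, and the claim is trivial otherwise.

For (c), let $p_t$ be the joint density. The variable $\partial_t\ln p_t$ has mean zero and variance $\frac s2\|M^{-1/2}\dot MM^{-1/2}\|_F^2$ under $p_t$. The distance is at most $\frac12\int_0^1\mathbb E_{p_t}|\partial_t\ln p_t|\,dt$, and Cauchy–Schwarz finishes the proof. ∎

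*Proof of Lemma 3.3.* (a) Let $e_a$ be the eigenvectors of $\Sigma$. Split $x_i=x_i'+x_i''$, where $x_i'$ is the projection onto $e_1,\dots,e_k$. Put $\pi_i=\sum_{a\le k,\lambda_a>0}\langle x_i,e_a\rangle^2/\lambda_a$. By Cauchy–Schwarz,
$$\|(I-P)x_i'\|^2\le\pi_i\sum_a\lambda_a\|(I-P)e_a\|^2=\pi_i\,\ell(P,X).$$
Also $\|(I-P)x_i''\|^2\le\|x_i''\|^2$ and $\mathrm{OPT}\le\ell(P,X)$. So we may take $\sigma_i=2\pi_i+2\|x_i''\|^2/\mathrm{OPT}$, with $0/0=0$. These sum to at most $2k+2$.

(b) Write $\mathrm{OPT}_p$ for the rank-$p$ optimum. Part (a) gives $\mathrm{OPT}_p(X^{(i)})\ge(1-\sigma_i)\mathrm{OPT}_p(X)$, which proves the claim for $f=\mathrm{OPT}_p$.

Next let $f_j=\sum_{p<b\le j}\lambda_b$, and let $Y$ be the projection of $X$ onto $e_1,\dots,e_j$. Then $f_j(X)=\mathrm{OPT}_p(Y)$, and $f_j(X^{(i)})\ge\mathrm{OPT}_p(Y^{(i)})$ by Cauchy interlacing. This proves the claim for $f_j$.

For general $f$, duality and rearrangement give $\omega_{p+1}\ge\dots\ge\omega_d\ge0$ of dual norm at most one with $f(X)=\sum_b\omega_b\lambda_b(X)$. Then $f(X^{(i)})\ge\sum_b\omega_b\lambda_b(X^{(i)})$. The function $\sum_b\omega_b\lambda_b$ is a nonnegative combination of the $f_j$, so the claim follows. ∎

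*Proof of Lemma 3.4.* Let $\hat P$ be the output and $P^*$ an optimum. Let $E$ project onto the sum of their ranges. Both $E-\hat P$ and $E-P^*$ are projectors of rank at most $k$. Since $\langle P^*-\hat P,\hat\Sigma\rangle\le0$,
$$\ell(\hat P,X)-\mathrm{OPT}\le\langle E-\hat P,\Sigma-\hat\Sigma\rangle+\langle E-P^*,\hat\Sigma-\Sigma\rangle\le\delta\big(\ell(\hat P,X)+\mathrm{OPT}+2k\nu\big).$$
The ratio is therefore at most $(1+3\delta)/(1-\delta)\le1+8\delta$. ∎

*Proof of Lemma 3.5.* Run $\mathcal A$ repeatedly, and accept an output $P$ with probability
$$g_X(P)=\min\Big\{1,\ \Big(2-\frac1\epsilon\ln\frac{\ell(P,X)}{\mathrm{OPT}(X)}\Big)_+\Big\}.$$
Each trial is accepted with probability at least $1/2$, and an accepted output has ratio at most $e^{2\epsilon}$.

Deleting $x_i$ multiplies both $\ell(P,X)$ and $\mathrm{OPT}$ by factors in $[1-\sigma_i,1]$. Hence $|g_X-g_{X^{(i)}}|\le2\sigma_i/\epsilon$; this is trivial for $\sigma_i>1/2$. The two unnormalized laws of an accepted trial thus differ in $L_1$ by at most $2\mathrm{TV}(\mathcal A(X),\mathcal A(X^{(i)}))+2\sigma_i/\epsilon$. Both have mass at least $1/2$, so after normalization their total variation distance is at most twice this quantity. Sum over $i$. ∎

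## B Proofs for Section 4

*Proof of Lemma 4.2.* We have $\langle D_i,D_j\rangle=\langle u_i,u_j\rangle^2-1/d$. So the Gram matrix of the $D_i$ is block diagonal, with blocks $I-\mathbf 1\mathbf 1^\top/d$. Its norm is one, which gives $\sum_i\langle P,D_i\rangle^2\le\|P\|_F^2=k$.

Next, $\sum_iD_i^2=vI$ with $v=r(1-1/d)\ge3r/4$. Thus $\mathbb E\operatorname{tr}W^2=dv$. Expanding the fourth power and using $\operatorname{tr}(D_iD_jD_iD_j)\le\operatorname{tr}(D_i^2D_j^2)$ gives $\mathbb E\operatorname{tr}W^4\le3dv^2$. By Hölder's inequality,
$$\mathbb E\|W\|_*\ge\frac{(dv)^{3/2}}{(3dv^2)^{1/2}}=d\sqrt{v/3}\ge\frac{d\sqrt r}2 .$$
Let $P_+$ project onto the positive eigenspace of $W$. The matrix
$$Q=\frac kd\Big(I+P_+-\frac{\operatorname{tr}P_+}dI\Big)$$
has trace $k$, and $0\preceq Q\preceq I$ because $d\ge2k$. It is therefore a convex combination of rank-$k$ projectors. Since $\operatorname{tr}W=0$, we obtain $\max_P\langle P,W\rangle\ge\langle Q,W\rangle=\frac k{2d}\|W\|_*$. ∎

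*Proof of Remark 4.1.* Put $g=1-k/d\in[1/2,1)$ and $y_i=\langle P,D_i\rangle$. Then
$$\|u_i-Pu_i\|=\sqrt{g-y_i}=\sqrt g-\frac{y_i}{2\sqrt g}-e_i,\qquad e_i=\frac{(\sqrt g-\sqrt{g-y_i})^2}{2\sqrt g}\in\big[0,\tfrac32y_i^2\big].$$
The total loss is a constant minus $\langle P,W\rangle/(4\sqrt g)$ minus $\sum_in_ie_i$. By Lemma 4.2, the last sum lies in $[0,3qk]$. The error term $32\epsilon krq$ in (2) therefore becomes $64\epsilon krq+12qk$, which is at most $76\epsilon krq$ if $r\ge1/\epsilon$.

Replace $256$ by $608$ in (1) and in the definition of $a$. Under the hypotheses of the remark, the resulting $r$ is at least $1/\epsilon$. The rest of the proof is unchanged. ∎

## C Proofs for Section 5

For discrete laws, write $H^2(\mu,\mu')=\sum_w\big(\sqrt{\mu(w)}-\sqrt{\mu'(w)}\big)^2$.

**Lemma C.1.** Let $w\sim\mathcal W(\rho)$ with $\rho>0$. Then $\mathbb Ew=1$, $|w-1|\le2/\rho$, $\operatorname{Var}w\le2/\rho$ and $\Pr[w\ne0]\le2\rho$. If $\rho\ge2$, then $w=1$. If $\rho'/\rho\in[1/2,2]$, then
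$$H^2(\mathcal W(\rho),\mathcal W(\rho'))=O\big((\rho'-\rho)^2/\rho\big).$$

*Proof.* All claims but the last follow from $2^{-J}\in[\rho/2,2\rho]$.

For the last, put $\Delta=|\rho'/\rho-1|$. We have $\Pr[J=l]=\psi(l-\log_2(1/\rho))^2$, where $\psi(u)=\cos(\pi u/2)\mathbf 1[|u|\le1]$ is Lipschitz. At most four levels occur under the two laws, and the square roots of their probabilities differ by $O(\Delta)$. If $\rho\ge1/8$, data processing gives $H^2=O(\Delta^2)=O(\rho\Delta^2)$.

If $\rho<1/8$, each of these levels has $p\le4\rho<1/2$. Each nonzero value of $w$ comes from one level and contributes $O(\rho\Delta^2)$. The value zero has probability at least $1/2$ under both laws, and these probabilities differ by $O(\rho\Delta)$. It contributes $O(\rho^2\Delta^2)$. ∎

The next lemma is a weak form of the Hellinger chain rule of Jayram (2009). We include a proof.

**Lemma C.2.** Let $Q,R$ be laws of finite sequences of discrete variables, with conditional laws $Q_t,R_t$ given the past. Put $\zeta=\mathbb E_Q\sum_tH^2(Q_t,R_t)$. Then $\mathrm{TV}(Q,R)\le10\sqrt\zeta$.

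*Proof.* Fix a history and put $h=H^2(Q_t,R_t)$. Let $E_t=\{w:Q_t(w)>4R_t(w)\}$ and $e=Q_t(E_t)$, so that $e\le4h$. Define a third process $V$ by $V_t=Q_t\mathbf 1_{E_t}+(1-e)R_t$. Using $\ln x\le x-1$ and $Q_t(E_t)\ge R_t(E_t)$,
$$\mathrm{KL}(Q_t\|V_t)\le\sum_{w\notin E_t}Q_t\ln\frac{Q_t}{R_t}-(1-e)\ln(1-e)\le\sum_{w\notin E_t}\frac{(Q_t-R_t)^2}{R_t}+e\le9h+4h .$$
The chain rule for KL divergence and Pinsker's inequality give $\mathrm{TV}(Q,V)\le\sqrt{13\zeta/2}$.

We can couple $V$ and $R$ so that they agree unless $V$ draws some $w_t\in E_t$. This event has probability at most $4\zeta$ under $Q$, and so at most $4\zeta+\mathrm{TV}(Q,V)$ under $V$. Thus $\mathrm{TV}(Q,R)\le\sqrt{26\zeta}+4\zeta$. This proves the claim for $\zeta\le1$, and it is trivial otherwise. ∎

*Proof of Lemma 5.2.* Steps with $y_t=0$ change nothing, and we omit them.

**Parts (i) and (ii).** Lemma C.1 gives $|1-w_t|a^\pm\le\delta/24$, so both matrices $B^\pm$ remain positive definite. At the end, $B^\pm=\delta(2S+\nu I)\pm(S-\hat S)$, which proves (i).

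At all times $B^++B^-\preceq4\delta(S+\nu I)$. Hence $a^\pm\ge\tau_t/(4\delta)$ and $\rho_t\ge24\tau_t/\delta^2$. Lemma C.1 now gives (ii).

**A supermartingale.** Fix a vector $v$, a sign and a step. Write
$$\varphi=v^\top B^{-1}v,\qquad b=v^\top B^{-1}y_t,\qquad u=\delta\pm(1-w_t),$$
and note that $b^2\le a\varphi$. By the Sherman–Morrison formula, the new value of $\varphi$ is $\varphi'=\varphi-b^2g$, where $g=u/(1+ua)$.

If $\rho_t\ge3$, then $u=\delta$ and $\varphi'\le\varphi$. If $\rho_t<3$, then $a\le\delta/16$. In that case $|u|a\le1/2$ and
$$a\,\mathbb Eu^2\le\delta^3/16+\delta/24\le\delta/8 .$$
Since $g\ge u-2au^2$ and $g^2\le4u^2$, we get $\mathbb Eg\ge3\delta/4$ and $a\,\mathbb Eg^2\le\delta/2$. It follows that $\mathbb E\varphi'\le\varphi$ and
$$\mathbb E\varphi'^2\le\varphi^2-\tfrac32\delta\varphi b^2+\tfrac12\delta\varphi b^2=\varphi^2-\delta\varphi b^2 .$$
So $\varphi$ is a nonnegative supermartingale. If its initial value is $\varphi_0$, then
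$$\mathbb E\sum_{t:\rho_t<3}\varphi b^2\le\varphi_0^2/\delta. \tag{7}$$

**Part (iii).** We show that deleting $x_j$ moves the output by $O(\tau_j/\delta^2)$. We may assume $\tau_j\le1/2$. In particular, when $\nu=0$ the deletion preserves the range of $S$.

Take $v=y_j$. Use plain symbols for the run on $X^{(j)}$ and tildes for the run on $X$. If both runs have drawn the same weights, with $w_j=0$ once step $j$ has passed, then
$$\tilde B^\pm=B^\pm+\theta^\pm vv^\top,\qquad\theta^\pm\in\{\delta,\,2\delta\pm1\}\subset[-2,2].$$
Call a history *good* if $\varphi^+,\varphi^-\le1/8$ throughout it. On a good history, Sherman–Morrison gives, for each sign,
$$|\tilde a-a|\le\tfrac83b^2\le a/3 .$$
Thus $\tilde\rho_t/\rho_t\in[2/3,4/3]$. If $\rho_t\ge3$, both runs choose $w_t=1$. Otherwise, Lemma C.1 and Cauchy–Schwarz give
$$H^2\big(\mathcal W(\rho_t),\mathcal W(\tilde\rho_t)\big)\le O(1/\delta)\sum_\pm\frac{(b^\pm)^4}{a^\pm}\le O(1/\delta)\sum_\pm\varphi^\pm(b^\pm)^2. \tag{8}$$

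Let $Q$ be the law of $(w_t)_{t\ne j}$ on $X^{(j)}$. Let $R$ draw $w_t$ from $\mathcal W(\tilde\rho_t)$ on good histories, and from $\mathcal W(\rho_t)$ otherwise. This is well defined, because $\tilde\rho_t\ge2\rho_t/3$ keeps $B^\pm$ positive definite. Here $\varphi_0=\tau_j/(\delta(1-\tau_j))\le2\tau_j/\delta$. By (7), (8) and Lemma C.2,
$$\mathrm{TV}(Q,R)=O(\varphi_0/\delta)=O(\tau_j/\delta^2).$$

Finally, $\tilde\varphi\le1/10$ implies $\varphi=\tilde\varphi/(1-\theta\tilde\varphi)\le1/8$. So the run on $X$ can be coupled to give the same output as $R$, unless some $\tilde\varphi^\pm$ exceeds $1/10$ or $w_j\ne0$. Each $\tilde\varphi^\pm$ is a nonnegative supermartingale starting at $\tau_j/\delta$. By the maximal inequality, the first event has probability at most $20\tau_j/\delta$. At step $j$ we have $\tilde a^\pm=\tilde\varphi^\pm$, so the second has probability at most $2\,\mathbb E\tilde\rho_j\le192\tau_j/\delta^2$. ∎

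## D Proofs for Section 6

### D.1 The parameters

*Proof of Lemma 6.2.* (a) We have $\alpha\ge2e^{-1/4}\gamma\ge\gamma$. For $b>2k$, $\lambda_b\le\mathrm{OPT}/k$. At $\alpha_0=2\,\mathrm{OPT}/k$, (6) gives $c_{\alpha_0}(\lambda_b)\le\eta k\lambda_b/\mathrm{OPT}$. Each of these values is at most $\eta$, and their sum is at most $k\eta$. So $\alpha_0$ is feasible in line 2, and $\alpha\le\alpha^*\le\alpha_0$.

(b) Let $b>2k$ and $c=c_{\alpha^*}(\lambda_b)\le\gamma$. We have $\alpha^*\le(1+\epsilon/3)\alpha$. Since $\epsilon c\le\eta$, we also have $(1+\epsilon/3)(2c+\eta)\le2(c+\eta)$. Hence
$$\lambda_b=c+\frac{\alpha^*c}{c+\eta}\le2c+\frac{2\alpha c}{2c+\eta},$$
which means $c_b\le2c$. Thus $\sum_{b>2k}c_b\le8k\gamma$. The first $2k$ indices contribute at most $2k$.

(c) By minimality, either $\alpha^*=2\gamma$ or one of the other two constraints is tight. Lowering $\alpha^*$ to $\alpha$ does not decrease any $c_b$.

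It remains to bound the influence. Line 1 contributes $O(k)$ by Lemmas 3.2(b) and 3.3(b). Now fix $\gamma$. A deletion does not increase any eigenvalue, so it does not increase $\alpha^*$. If $\alpha^*=2\gamma$, it is unchanged. Otherwise, define
$$K_\alpha=\Big\{v\in\mathbb R^{d-2k}:\ \max_bc_\alpha(|v_b|)\le\gamma,\ \ \sum_bc_\alpha(|v_b|)\le4k\gamma\Big\}.$$
By convexity of $c_\alpha$, the set $K_{\alpha^*}$ is the unit ball of a symmetric norm. Let $f$ be this norm of $(\lambda_{2k+1},\dots,\lambda_d)$. A constraint is tight, so $f(X)=1$. By Lemma 3.3(b), the numbers $\delta_i=1-f(X^{(i)})$ sum to at most $4k+2$.

For $c\le\gamma$ we have $c+\eta\le\alpha^*$. So for $\delta\in[0,1/2)$,
$$c+\frac{(1-2\delta)\alpha^*c}{c+\eta}\le(1-\delta)\Big(c+\frac{\alpha^*c}{c+\eta}\Big).$$
Applied to each coordinate, this shows $K_{(1-2\delta)\alpha^*}\subseteq(1-\delta)K_{\alpha^*}$. Consequently, if $\alpha^*(X^{(i)})=(1-2\delta)\alpha^*$, then $\delta\le\delta_i$. By Lemma 3.2(b), line 2 has influence at most $\sum_i16\delta_i/\epsilon=O(k/\epsilon)$. ∎

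### D.2 Influence of the features

*Proof of Lemma 6.3.* Write $\bar m_a=1-m_a$, and define
$$N=\big(\eta M^{-1}+\epsilon\alpha(I-M)^{-1}\big)^{-1},\qquad\Omega=2N+(I-M)/\gamma .$$
The eigenvalues $\omega_a$ of $\Omega$ satisfy
$$\mu_a+\frac{\bar m_a}\gamma\le\omega_a\le2\mu_a+\frac{\bar m_a}\gamma,\qquad\mu_a=\min\Big\{\frac{m_a}\eta,\frac{\bar m_a}{\epsilon\alpha}\Big\}.$$
By (6), $\lambda_am_a=c_a$ and $\lambda_a\bar m_a\le\min\{\alpha,\lambda_a\}$. Lemma 6.2 then gives
$$\sum_ix_i^\top\Omega x_i=\sum_a\lambda_a\omega_a\le\frac2\epsilon\sum_a\min\Big\{\frac{c_a}\gamma,1\Big\}+\frac{k\alpha+\mathrm{OPT}}\gamma\le\frac{29k}\epsilon. \tag{9}$$

Fix an input point $x$. Let $M(t)$, $N(t)$ and $\Omega(t)$ correspond to $\Sigma-txx^\top$, with $\gamma$ and $\alpha$ held fixed. Put $\kappa(t)=x^\top\Omega(t)x$. We claim that
$$\|M^{-1/2}\dot MM^{-1/2}\|_F\le\kappa,\qquad\|(I-M)^{-1/2}\dot M(I-M)^{-1/2}\|_F\le\kappa. \tag{10}$$

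Work in an eigenbasis of $M(t)$, and let $x_a$ denote the coordinates of $x$. Differentiating (4) gives
$$\dot M_{ab}=-x_ax_b\Big(\frac\alpha{\bar m_a\bar m_b}+\frac\eta{m_am_b}\Big)^{-1}.$$
Dropping the second term in the parentheses bounds the second norm in (10) by $x^\top(I-M)x/\alpha$. This is at most $\kappa$, since $\alpha\ge\gamma$.

For the first norm, use $(p+q)^2\ge\max\{q^2,pq\}$ for $p,q>0$:
$$\frac{\dot M_{ab}^2}{m_am_b}\le x_a^2x_b^2\min\Big\{\frac{m_am_b}{\eta^2},\frac{\bar m_a\bar m_b}{\alpha\eta}\Big\}.$$
The minimum is at most $\omega_a\omega_b$. This is immediate if $\mu_a=m_a/\eta$ and $\mu_b=m_b/\eta$. Otherwise, say $\mu_a=\bar m_a/(\epsilon\alpha)$, and then
$$\omega_a\omega_b\ge\frac{\bar m_a}{\epsilon\alpha}\cdot\frac{\bar m_b}\gamma=\frac{\bar m_a\bar m_b}{\alpha\eta}.$$
Summing over $a,b$ proves (10).

By (10), $\dot M\preceq\kappa M$ and $-\dot M\preceq\kappa(I-M)$. Therefore
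$$\dot N=N\big(\eta M^{-1}\dot MM^{-1}-\epsilon\alpha(I-M)^{-1}\dot M(I-M)^{-1}\big)N\preceq\kappa N .$$
It follows that $\dot\Omega\preceq\kappa\Omega$, and so $\dot\kappa\le\kappa^2$.

If $\kappa(0)\le1/2$, this gives $\kappa(t)\le2\kappa(0)$ on $[0,1]$. By Lemma 3.2(c), deleting $x$ moves the law of $G$ by at most $\sqrt{12k}\,\kappa(0)$. The same bound is trivial if $\kappa(0)>1/2$. Summing over the points and using (9) completes the proof. ∎

### D.3 Accuracy of the features

**Lemma D.1.** Let $Z$ have at most $k$ independent $N(0,C)$ columns, where $C=\operatorname{diag}(c_b)\preceq\gamma I$ and $\operatorname{tr}C\ge4k\gamma$. Let $P_Z$ project onto their span. Then $\mathbb E(P_Z)_{bb}\le c_b/\gamma$.

*Proof.* Let $z^\top$ be row $b$ of $Z$, and let $Z'$ consist of the other rows. Then $(P_Z)_{bb}\le z^\top(Z'^\top Z')^{-1}z$. The expectation of the right side is $c_b\sum_l\mathbb E[1/\Delta_l]$, where $\Delta_l$ is the squared distance from column $l$ of $Z'$ to the span of the other columns.

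Given those columns, $\Delta_l$ is a Gaussian quadratic form with coefficients $\theta_i\in[0,\gamma]$. Their sum $\Theta$ is at least $4k\gamma-\gamma-(k-1)\gamma=3k\gamma$. By concavity of the logarithm,
$$\mathbb E\frac1{\Delta_l}=\int_0^\infty\prod_i(1+2t\theta_i)^{-1/2}dt\le\int_0^\infty(1+2t\gamma)^{-\Theta/(2\gamma)}dt=\frac1{\Theta-2\gamma}\le\frac1{k\gamma}.$$
Summing over at most $k$ columns gives the claim. ∎

*Proof of Lemma 6.4.* Put $\Gamma=\Sigma^{1/2}G$. By the polar decomposition of $A$, it suffices to find a subspace $V$ of the column space of $\Gamma$, with $\dim V\le k$, such that
$$\mathcal E:=\sum_{a\le k}\lambda_a-\langle P_V,\Sigma\rangle$$
has expectation at most $12\epsilon\,\mathrm{OPT}$. Work in an eigenbasis of $\Sigma$. By (6), the rows of $\Gamma$ are independent, and row $a$ is $N(0,c_aI_{12k})$.

Let $h$ be the number of indices with $c_a\ge\gamma$, and put $j=\min\{h,k\}$. Let $\Gamma_1$ be the first $h$ rows of $\Gamma$, let $\Gamma_2$ be the rest, and let $C=\operatorname{diag}(c_b)_{b>h}$. Lemma 6.2(b) gives $h\le10k$ and $\operatorname{tr}C\le(10k-h)\gamma$. We distinguish three cases:

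- **Case 1:** $h\ge k$.
- **Case 2:** $h<k$ and $\sum_{b>2k}c_b\ge4k\gamma$.
- **Case 3:** neither holds. Then $\alpha\le2\gamma$ by Lemma 6.2(c).

**The subspace.** Let $T$ consist of the first $j$ columns of $\Gamma_2\Gamma_1^\dagger$. The vectors $(e_a,Te_a)=\Gamma\Gamma_1^\dagger e_a$, for $a\le j$, lie in the column space of $\Gamma$. In Cases 1 and 3, let $V$ be their span, and put $P_Z=0$.

In Case 2, choose a matrix $K$, depending only on $\Gamma_1$, with $k-j$ orthonormal columns in $\ker\Gamma_1$. Add the columns of $\Gamma K=(0,Z)$ to the span, where $Z=\Gamma_2K$. The columns of $K$ are orthogonal to those of $\Gamma_1^\dagger$. So $Z$ has independent $N(0,C)$ columns and is independent of $T$.

In Cases 1 and 2, $\dim V=k$ almost surely.

**Splitting the error.** Write $p_a=(P_V)_{aa}$ and $g_b=(\alpha-\lambda_b)_+$. We have
$$\mathcal E=\sum_{a\le k}(\lambda_a-\alpha)-\sum_a(\lambda_a-\alpha)p_a+\alpha(k-\dim V).$$
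For $a\le j$, the quantity $1-p_a$ is the squared distance from $e_a$ to $V$, so it is at most $\|Te_a\|^2$. For $j<a\le h$, we have $p_a=0$. For $j<a\le k$, we have $c_a<\gamma$. Using $\lambda_a-\alpha\le c_a$ from (6),
$$\mathcal E\le\sum_{a\le j}c_a\|Te_a\|^2+k\gamma+\Big[\sum_{b>h}g_bp_b+\alpha(k-\dim V)\Big]. \tag{11}$$

The mean of an inverse Wishart matrix gives $\mathbb E\|\Gamma_1^\dagger e_a\|^2=1/(c_a(12k-h-1))$. Since $12k-h-1\ge\max\{k,10k-h\}$,
$$\mathbb E\sum_{a\le j}c_a\|Te_a\|^2=\frac{j\operatorname{tr}C}{12k-h-1}\le k\gamma,\qquad\mathbb E\,TT^\top\preceq C/\gamma. \tag{12}$$

**The bracket in (11).** In Case 3 it is at most $\alpha k\le2k\gamma$, because $g_b\le\alpha$ and $\sum_bp_b\le\dim V$.

In Cases 1 and 2 it equals $\sum_{b>h}g_bp_b$. Put $T'=(I-P_Z)T$. The block of $P_V$ on the indices $b>h$ is
$$P_Z+T'(I+T'^\top T')^{-1}T'^\top\preceq P_Z+T'T'^\top .$$
By (12), independence and $C\preceq\gamma I$,
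$$\mathbb E[T'T'^\top\mid P_Z]\preceq(I-P_Z)C(I-P_Z)/\gamma\preceq2C/\gamma+2P_Z .$$
With Lemma D.1 in Case 2, this yields $\mathbb Ep_b\le5c_b/\gamma$ for all $b>h$.

By (6), $\sum_{b>k}g_bc_b\le\eta\,\mathrm{OPT}$. In Case 2 we must also count the indices $h<b\le k$. Since $g_b$ is nondecreasing in $b$,
$$\sum_{h<b\le k}g_bc_b\le g_k\,k\gamma\le\sum_{b>2k}g_bc_b\le\eta\,\mathrm{OPT}.$$
So in Cases 1 and 2, the bracket has expectation at most $10\eta\,\mathrm{OPT}/\gamma=10\epsilon\,\mathrm{OPT}$.

Finally, $k\gamma\le\epsilon\,\mathrm{OPT}$. In all three cases, (11) and (12) give $\mathbb E\,\mathcal E\le12\epsilon\,\mathrm{OPT}$. ∎
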